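# The Sharp Trade-off between Marginal and Conditional Coverage under Mean-Square Hölder Drift

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine, with sharp asymptotic constants, how well one-step-ahead prediction intervals can be calibrated under drift. Suppose the conformity scores are independent, with continuous distribution functions obeying a mean-square Hölder condition of order $\beta\in(0,1]$ and radius $L$. For a rule that chooses a score threshold from the past, let $B$ be the root mean square of its marginal coverage error over $T$ origins, and let $V$ be the average variance of its conditional coverage. In the range $T^{-\beta+\varepsilon}\le B\ll T^{-\beta/(2\beta+1)}$, the best worst-case values over all such rules satisfy
$$B^{1/\beta}\,V\sim C_\beta\,\alpha(1-\alpha)L^{1/\beta}/T .$$
The constant solves a spectral extremal problem and is explicit for $\beta\le1/2$ and $\beta=1$. We also find the sharp minimax constant for the mean squared conditional coverage error. The ordinary rolling window misses this constant for every $\beta$ and every deterministic window length. A filtered version attains it without knowing $\beta$ or $L$, and also attains the sharp minimax Winkler regret for bounded scores with densities bounded below. With known parameters, the mean squared error result extends to scores that are strongly mixing at rate $k^{-5}$ with a given integer bound on variance inflation.

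## 1 Introduction

Conformal prediction (Vovk et al., 2005) gives exact coverage for exchangeable data. Forecast errors are rarely exchangeable, since their distribution moves over time. The usual remedy is to calibrate on the $m$ most recent errors only. Halkiewicz (2026) studies this rolling-origin method under Hölder-$\beta$ drift and strong mixing. He arrives at the window $m\asymp T^{2\beta/(2\beta+1)}$ and the rate $T^{-\beta/(2\beta+1)}$, presents that rate as minimax for the marginal coverage error, and concludes that the rolling window is statistically efficient.

Marginal coverage alone cannot support this conclusion. A rule that reports the whole line with probability $1-\alpha$, and the empty set otherwise, has no marginal error under any drift. Its defect is that its coverage, given the reported set, is zero or one. The real limit is therefore a trade-off between the marginal error $B$ and the variance $V$ of the conditional coverage.

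The present paper finds this trade-off and a method that attains it. For independent scores with mean-square Lipschitz drift, and $B$ in the range given in the abstract, the worst-case values of every calibration rule obey
$$B\,V\ \ge\ (1-o(1))\,\frac{4}{3\pi}\,\frac{\alpha(1-\alpha)L}{T},$$
and $4/(3\pi)$ cannot be increased.

The lower bound rests on causality. A threshold cannot depend on future scores, so the Jacobian of the marginal coverage errors with respect to the drift is triangular. This reduces an arbitrary nonlinear rule to a linear prediction problem. The upper bound uses two time scales. A linear filter with a long memory tracks the probability of one event. An ordinary conformal step on a much shorter window converts that estimate into a threshold, without any density assumption.

**Relation to existing work.** Barber et al. (2023) bound the coverage loss of weighted conformal prediction, and Gibbs and Candès (2021) control long-run coverage by feedback. Barber and Pananjady (2026) and Zhai et al. (2026) treat stationary dependent scores. Under drift, Han et al. (2024) select the window adaptively, and Liang et al. (2026) obtain minimax rates for the cumulative conditional coverage error. Gui et al. (2026) find the order of the cost of a different constraint, pathwise long-run coverage. We know of no sharp constant for calibration under drift.

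The closest results in estimation are the theorem of Pinsker (1980) and the bias–variance bounds of Low (1995) and Derumigny and Schmidt-Hieber (2023). Low treats a single linear functional, and Pinsker's integrated risk allows two-sided smoothing. The logarithmic integral that appears below is the classical causal filtering error (Yovits and Jackson, 1955). Least favourable spectra are familiar from minimax filtering and extrapolation (Golubev and Pinsker, 1983; Vastola and Poor, 1984), and No and Weissman (2014) relate minimax filtering to channel capacity. Our lower bound is a causal relative of the van Trees inequality (Gill and Levit, 1995).

Our contributions, all under mean-square Hölder drift, are:

1. the sharp frontier between $B$ and $V$ for independent scores (Theorem 1 and Corollary 2);
2. closed forms for the constant, with a change of regime at $\beta=1/2$, and the strict inefficiency of the rolling window (Propositions 6 and 7);
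3. the sharp constant for $V+B^2$ over a class of strongly mixing scores (Theorem 8);
4. a tuning-free rule attaining the sharp constant for $V+B^2$ for independent scores and, under a density bound, for the Winkler score (Theorem 9 and Corollary 10).

Section 2 describes the method and Section 3 gives the results. Section 4 concludes. Appendix A proves the coverage-error decomposition.

## 2 Filtered rolling-origin conformal prediction

### 2.1 Calibration rules and coverage criteria

Let $S_1,\dots,S_T$ be real scores, for example $S_t=|Y_t-\hat Y_{t|t-1}|$, with continuous distribution functions $F_t$. Write
$$\tau=1-\alpha,\qquad \sigma^2=\alpha(1-\alpha),\qquad \langle x_t\rangle=T^{-1}\textstyle\sum_{t=1}^T x_t,$$
and choose $q_t$ with $F_t(q_t)=\tau$.

A *calibration rule* selects thresholds $\hat q_t\in[-\infty,\infty]$, each a measurable function of $S_1,\dots,S_{t-1}$ and of independent randomisation. It may depend on $T$. It covers at time $t$ when $S_t\le\hat q_t$. Rolling windows, weighted quantiles and adaptive conformal inference are all of this form. Put $U_t=F_t(\hat q_t)$ and
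$$B^2=\langle(\mathbb EU_t-\tau)^2\rangle,\qquad V=\langle\operatorname{Var}U_t\rangle,\qquad R_\lambda=V+\lambda B^2 .$$
For independent scores, $U_t$ is the coverage conditional on the past and the randomisation, and $\mathbb EU_t$ is the marginal coverage. The risk $R_1=\langle\mathbb E(U_t-\tau)^2\rangle$ is the mean squared conditional coverage error. Larger $\lambda$ puts more weight on marginal validity.

### 2.2 The base method

Let $\mathcal K$ be the set of bounded measurable kernels with compact support in $[0,\infty)$ and integral one. Negative values are allowed.

> **Algorithm 1 (Filtered rolling-origin calibration).** *Input:* $K\in\mathcal K$ and an integer bandwidth $m$.
>
> Set $N=\lceil T^{3/4}\rceil$, $\ell=\lceil m/\log T\rceil$ and $w_j=\int_{(j-1)/m}^{j/m}K$. We require $w_j=0$ when $\ell+j>N$. For $N\le s\le T-2N$, let $A_s$ be the empirical $\tau$-quantile of $S_{s-N+1},\dots,S_s$. For all other integers $s$, let $A_s=-\infty$. At each time $t$:
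>
> 1. **[Anchor]** Draw $\Lambda_t$ uniformly from $\{N+1,\dots,2N\}$ and set $a_t=A_{t-\Lambda_t}$.
> 2. **[Filter]** Set $\hat p_t=\sum_{j\ge1}w_j\mathbf 1\{S_{t-\ell-j}\le a_t\}$, read as zero if $a_t=-\infty$.
> 3. **[Calibration]** Draw $\xi_t$ uniformly from $[0,1]$. With $\ell_t=\min(\ell,t-1)$, set
> $$\hat G_t(x)=\hat p_t+\frac{\sum_{j=1}^{\ell_t}\big(\mathbf 1\{S_{t-j}\le x\}-\mathbf 1\{S_{t-j}\le a_t\}\big)+\xi_t-\mathbf 1\{x<a_t\}}{\ell_t+1}.$$
> 4. **[Threshold]** Return $\hat q_t=\sup\{x:\hat G_t(x)\le\tau\}$.

This is smoothed conformal prediction on the last $\ell$ scores, with the level corrected by the filter. The function $\hat G_t$ is nondecreasing even when $K$ changes sign.

We write $G(x\pm)$ for one-sided limits. For an estimate of a distribution function, the left limit at $-\infty$ is taken to be $0$ and the right limit at $+\infty$ to be $1$. Then $\hat G_t(\hat q_t-)\le\tau\le\hat G_t(\hat q_t+)$, so
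$$|U_t-\tau|\le e_t(\hat q_t),\qquad e_t(x):=\max_\pm|F_t(x)-\hat G_t(x\pm)|. \tag{1}$$

### 2.3 Adaptive variant

Enumerate the step kernels in $\mathcal K$ with rational values and breakpoints. The *candidates* are the pairs $(K,m)$ allowed in Algorithm 1 with $m\le T$ and $K$ among the first $T$ kernels. Let $G_{t,i}$ be the function $\hat G_t$ of candidate $i$, truncated to $[0,1]$.

> **Algorithm 2 (Adaptive calibration).** Start from uniform weights $\pi_{1,i}$. At each time $t$:
>
> 1. **[Threshold]** Return $\hat q_t=\sup\{x:\sum_i\pi_{t,i}G_{t,i}(x)\le\tau\}$.
> 2. **[Candidate forecasts]** Choose $u\in[0,1]$ so that the numbers $z_{t,i}=uG_{t,i}(\hat q_t-)+(1-u)G_{t,i}(\hat q_t+)$ satisfy $\sum_i\pi_{t,i}z_{t,i}=\tau$.
> 3. **[Update]** Observe $I_t=\mathbf 1\{S_t\le\hat q_t\}$ and set $\pi_{t+1,i}\propto\pi_{t,i}\exp\{-(I_t-z_{t,i})^2/2\}$.

**Remark 1 (Scope).** All results concern one-step-ahead thresholds for a given score sequence, with errors averaged over origins, as $T\to\infty$ with $\alpha,\beta,L$ fixed. The assumptions are placed on the observed scores, so no oracle forecaster appears.

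## 3 Main results

### 3.1 Assumptions

Put $d(s,t)=\sup_x|F_s(x)-F_t(x)|$, read as zero if an index is below $1$. Fix $L>0$ and $0<\beta\le1$, and write $p=2\beta+1$. The letters $c$ and $C$ denote positive constants that do not depend on $T$ or on the law within the class considered.

**Assumption 1 (Mean-square Hölder drift).** For every $k\ge1$, $\ \langle d(t,t-k)^2\rangle\le L^2(k/T)^{2\beta}$.

Let $\mathcal P$ be the class of laws of independent scores with continuous marginals satisfying Assumption 1. The assumption follows from the uniform condition
$$d(s,t)\le L(|t-s|/T)^\beta \tag{2}$$
of Halkiewicz (2026), imposed along the whole sample. It also permits bursts of rapid change and, for $\beta\le1/2$, jumps.

The sharp constant depends on which drift spectra are compatible with Assumption 1. For an even measurable $g\ge0$ on $\mathbb R$, put
$$\gamma_g(u)=\frac1{2\pi}\int|e^{iu\omega}-1|^2g(\omega)\,d\omega,\qquad J(g)=\frac1{2\pi}\int\log(1+g(\omega))\,d\omega .$$
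Call $g$ *admissible* if $\gamma_g(u)\le|u|^{2\beta}$ for all $u$, and define
$$\kappa_\beta=\sup\{J(g):g\text{ admissible}\}. \tag{3}$$

For dependent scores we use a larger class. Fix an integer $r\ge1$ and a constant $c_0\ge r^5$.

**Assumption 2 (Weak dependence).** The strong mixing coefficients between $(S_s)_{s\le t}$ and $(S_s)_{s\ge t+k}$ are at most $c_0k^{-5}$ for all $t$ and $k\ge1$. For all real $c_1,\dots,c_T$,
$$\operatorname{Var}\Big(\sum_tc_t\mathbf 1\{S_t\le q_t\}\Big)\le r\sigma^2\sum_tc_t^2 .$$

Let $\mathcal P_r$ be the class of laws with continuous marginals that satisfy Assumption 2, and Assumption 1 with $(k+r-1)/T$ in place of $k/T$. Then $\mathcal P\subset\mathcal P_1$.

### 3.2 The coverage frontier

**Theorem 1 (Sharp minimax risk).** The constant $\kappa_\beta$ is positive and finite. Let $1\le\lambda=\lambda_T\le T^{2\beta-\varepsilon}$ for some $\varepsilon>0$. Then, with the infimum over all calibration rules,
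$$\inf\ \sup_{\mathcal P}R_\lambda\ \sim\ \kappa_\beta\,(\lambda L^2)^{1/p}\,(\sigma^2/T)^{2\beta/p}.$$
For each $\eta>0$, Algorithm 1 with a suitable kernel and bandwidth is asymptotically within a factor $1+\eta$ of this value.

**Corollary 2 (The frontier).** Let $T^{-\beta+\varepsilon}\le b_T=o(T^{-\beta/p})$ for some $\varepsilon>0$. Among rules with $\sup_{\mathcal P}B\le b_T$,
$$\inf\ \sup_{\mathcal P}V\ \sim\ C_\beta\,\frac{\sigma^2}{T}\Big(\frac{L}{b_T}\Big)^{1/\beta},\qquad C_\beta=2\beta\,(\kappa_\beta/p)^{p/(2\beta)} .$$

Thus the marginal error can be as small as $T^{-\beta+\varepsilon}$ while the conditional coverage still converges. The rate $T^{-\beta/(2\beta+1)}$ is the point at which $B^2$ and $V$ have the same order.

In the proof of Theorem 1 we use
$$m=\Big\lceil\Big(\frac{\sigma^2T^{2\beta}}{\lambda L^2}\Big)^{1/p}\Big\rceil,\qquad \Delta=L(m/T)^\beta . \tag{4}$$
Then $\lambda m\Delta^2\to\sigma^2$ and $T^c\le m\le CT^{2\beta/p}\le CT^{2/3}$ for large $T$. The theorem asserts that the minimax risk is asymptotic to $\kappa_\beta\sigma^2/m$.

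### 3.3 Coverage-error decomposition

Let $\mathcal V_\beta$ be the set of continuous variograms $\gamma$ with $\gamma(u)\le|u|^{2\beta}$. These are the even, conditionally negative definite functions that vanish at zero and obey the bound. Equivalently, $\gamma(u)=\mathbb E(\theta(u)-\theta(0))^2$ for a centred Gaussian process $\theta$ with stationary increments. Since $\sqrt\gamma$ is subadditive, the convex set $\mathcal V_\beta$ is compact under locally uniform convergence. Define
$$Q(K,\gamma)=\int K\gamma-\frac12\iint K(u)K(v)\gamma(u-v)\,du\,dv=\mathbb E\Big(\theta(0)-\int K(u)\theta(-u)\,du\Big)^2,$$
and let $Q_\beta(K)=\max_{\gamma\in\mathcal V_\beta}Q(K,\gamma)$.

A quantity is *polynomially small* if it is $O(T^{-c})$ uniformly over the class considered.

**Proposition 3 (Errors of Algorithm 1).** Fix $K\in\mathcal K$. Let $T^c\le m\le CT^{2\beta/p}$ and $\Delta=L(m/T)^\beta$.

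(a) Over $\mathcal P_r$, the quantity $\langle\mathbb E\sup_xe_t(x)^2\rangle$ is polynomially small. If $x_t$ are any random points for which $\langle\mathbb E(F_t(x_t)-\tau)^2\rangle$ is polynomially small, then uniformly
$$\langle\mathbb Ee_t(x_t)^2\rangle\le\underbrace{r\sigma^2\|K\|_2^2/m}_{\text{quantile noise}}+\underbrace{\Delta^2Q_\beta(K)}_{\text{drift bias}}+o(1/m).$$
By (1), the risk $R_1$ of Algorithm 1 obeys the same bound.

(b) Uniformly over $\mathcal P$, Algorithm 1 has $B^2\le\Delta^2(Q_\beta(K)+o(1))$.

The proof is in Appendix A. Part (b) contains no noise term, which is why $B$ can be far smaller than $\sqrt V$.

### 3.4 Optimal calibration kernel

We use the Kolmogorov–Szegő formula (Doob, 1953, Chapter XII). Suppose the absolutely continuous part of the spectral measure of a stationary sequence is $f(\nu)\,d\nu/2\pi$. Then the infimum of the mean squared error of linear prediction from finitely many past values is $\exp\{(2\pi)^{-1}\int_{-\pi}^\pi\log f\}$.

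**Lemma 4.** We have
$$\inf_{K\in\mathcal K}\{\|K\|_2^2+Q_\beta(K)\}=\max_{\gamma\in\mathcal V_\beta}\inf_{K\in\mathcal K}\{\|K\|_2^2+Q(K,\gamma)\}\le\kappa_\beta .$$

*Proof.* The expression $\|K\|_2^2+Q(K,\gamma)$ is convex in $K$, and affine and continuous in $\gamma$. The equality is therefore the minimax theorem of Fan (1953).

For the inequality, assume $\kappa_\beta<\infty$ and fix $\gamma$, with process $\theta$. The spectral representation of variograms (von Neumann and Schoenberg, 1941) gives
$$\gamma(u)=c_1u^2+\int|e^{iu\omega}-1|^2\mu(d\omega)$$
with $c_1\ge0$ and $\mu$ symmetric. Let $g(\omega)\,d\omega/2\pi$ be the absolutely continuous part of $\mu$. Then $g$ is admissible.

For $\delta>0$ put $X_k=\theta(k\delta)+\delta^{-1/2}\epsilon_k$, with independent standard normal $\epsilon_k$. The differences $X_k-X_{k-1}$ are stationary, with spectral density
$$|1-e^{i\nu}|^2\,\delta^{-1}\Big(1+\sum_{n\in\mathbb Z}g\big((\nu+2\pi n)/\delta\big)\Big).$$
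The logarithm of the first factor integrates to zero, and $\log(1+x)$ is subadditive. So the prediction error is at most $\delta^{-1}e^{\delta\kappa_\beta}$. Subtracting the variance $\delta^{-1}$ of the current noise term, we obtain finitely many numbers $v_j$, $j\ge1$, with sum one and
$$\mathbb E\Big(\theta(0)-\sum_jv_j\theta(-j\delta)\Big)^2+\frac1\delta\sum_jv_j^2\le\frac{e^{\delta\kappa_\beta}-1}{\delta}+\delta .$$
Let $K=v_j/\delta$ on $[j\delta,(j+1)\delta)$. The second term on the left is $\|K\|_2^2$. Averaging over shifts in $[0,\delta]$ and using Minkowski's inequality shows that $Q(K,\gamma)^{1/2}$ exceeds the square root of the first term by at most $\delta^\beta$. Now let $\delta\to0$. ∎

*Proof of the upper bound in Theorem 1.* Since $R_\lambda=R_1+(\lambda-1)B^2$ and $\lambda\ge1$, Proposition 3 and (4) give
$$\sup_{\mathcal P}R_\lambda\le\frac{\sigma^2}{m}\big(\|K\|_2^2+Q_\beta(K)+o(1)\big). \tag{5}$$
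Apply Lemma 4. ∎

### 3.5 Minimax lower bound

Fix $0<\eta<\min(\alpha,\tau)/4$. Let $\phi$ be the continuous function on $[0,1]$ that vanishes at $0$ and $1$, equals $1$ on $[\tau-2\eta,\tau+2\eta]$, and is linear on the two remaining intervals. Put $h(y)=\eta\tanh(y/\eta)$. For $\theta\in\mathbb R^T$, let $P_\theta$ make the scores independent with
$$F_t(x)=x+h(\theta_t)\phi(x),\qquad0\le x\le1 . \tag{6}$$
Then $d(s,t)\le|\theta_s-\theta_t|$. The Fisher information in $S_t$ about $\theta_t$ is at most
$$\frac1v:=\frac1{\tau-3\eta}+\frac1{\alpha-3\eta},$$
and $v\to\sigma^2$ as $\eta\to0$. We may truncate $\hat q_t$ to $[0,1]$ without changing $U_t$. Write $b_t(\theta)=\mathbb E_\theta U_t-\tau$.

**Lemma 5 (Causal information inequality).** Let $\theta$ be a centred stationary Gaussian sequence with spectral measure $f(\nu)\,d\nu/2\pi$. For every rule, every $t$ and every $\lambda>0$,
$$\mathbb E\big[\operatorname{Var}_\theta U_t+\lambda b_t(\theta)^2\big]\ \ge\ \big(\mathbb E[h'(\theta_t)\phi(\hat q_t)]\big)^2\,\frac v{2\pi}\int_{-\pi}^{\pi}\log\Big(1+\frac{\lambda f}{v}\Big).$$

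*Proof.* We have $U_t=\hat q_t+h(\theta_t)\phi(\hat q_t)$. The function $b_t$ is smooth with bounded gradient. The law of $\hat q_t$ depends only on $\theta_1,\dots,\theta_{t-1}$, so
$$\partial_sb_t=0\ \ (s>t),\qquad\partial_tb_t=h'(\theta_t)\mathbb E_\theta\phi(\hat q_t),\qquad\partial_sb_t=\operatorname{Cov}_\theta(U_t,\dot l_s)\ \ (s<t).$$
Here $\dot l_s$ is the likelihood score of $S_s$. These scores are independent and centred, with variances at most $1/v$. Bessel's inequality gives
$$v\sum_{s<t}(\partial_sb_t)^2\le\operatorname{Var}_\theta U_t. \tag{7}$$

Put $c_s=\mathbb E\,\partial_sb_t(\theta)$. By Gaussian integration by parts, $\sum_{s\le t}c_s\theta_s$ is the orthogonal projection of $b_t(\theta)$ on the linear span of the $\theta_s$. Hence $\mathbb Eb_t^2\ge\mathbb E(\sum_{s\le t}c_s\theta_s)^2$.

Let $X_s=\sqrt\lambda\,\theta_s+\sqrt v\,\epsilon_s$, with independent standard normal $\epsilon_s$. By (7) and Jensen's inequality, the left side of the lemma is at least
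$$\mathbb E\Big(\sum_{s\le t}c_sX_s\Big)^2-vc_t^2\ \ge\ c_t^2\,v\Big[\exp\Big\{\frac1{2\pi}\int_{-\pi}^{\pi}\log\Big(1+\frac{\lambda f}v\Big)\Big\}-1\Big].$$
The last step is the Kolmogorov–Szegő formula. Finally, $e^x-1\ge x$. ∎

*Proof of the lower bound in Theorem 1.*

*Step 1: The prior.* Let $g$ be admissible, bounded and compactly supported. By monotone convergence, such $g$ suffice in (3). Take
$$f(\nu)=(1-\eta)\Delta^2m\,g(m\nu). \tag{8}$$
For large $T$,
$$\mathbb E(\theta_t-\theta_{t-k})^2=(1-\eta)\Delta^2\gamma_g(k/m)\le(1-\eta)L^2(k/T)^{2\beta}.$$

*Step 2: Membership in the class.* The covariance matrix of $(\theta_t-\theta_{t-k})_{k<t\le T}$ has operator norm at most
$$\sup_\nu|e^{ik\nu}-1|^2f(\nu)\le Cm\Delta^2\min\{1,(k/m)^2\}\le CmL^2(k/T)^{2\beta}.$$
By Gaussian concentration of the Euclidean norm, Assumption 1 fails at lag $k$ with prior probability at most $e^{-cT/m}$. Now $T/m\ge cT^{1/3}$ and $R_\lambda\le1+\lambda$. After a union bound over $k$, the prior mean of $R_\lambda$ is at most $\sup_{P_\theta\in\mathcal P}R_\lambda+o(1/m)$.

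*Step 3: The diagonal factor.* We may assume that this supremum tends to zero. If $\phi(\hat q_t)<1$ then $|U_t-\tau|>\eta$. Since $R_1\le R_\lambda$, it follows that $\langle\mathbb E\phi(\hat q_t)\rangle\to1$. Also $\operatorname{Var}\theta_t=O(\Delta^2)\to0$, so $\mathbb Eh'(\theta_t)\to1$. Both $\phi$ and $h'$ take values in $[0,1]$. Hence the squared expectation in Lemma 5 has time average tending to one.

*Step 4: Conclusion.* Lemma 5 and (4) yield
$$\liminf_{T\to\infty}\ m\sup_{P_\theta\in\mathcal P}R_\lambda\ \ge\ v\,J\big((1-\eta)\sigma^2g/v\big).$$
Let $\eta\to0$ and take the supremum over $g$. This gives the bound $\sigma^2\kappa_\beta$.

Comparison with (5) shows that $\kappa_\beta<\infty$ and that equality holds in Lemma 4. A small multiple of $\mathbf 1_{[-1,1]}$ is admissible, so $\kappa_\beta>0$. ∎

*Proof of Corollary 2.* Put $M=\kappa_\beta L^{2/p}(\sigma^2/T)^{2\beta/p}$ and $\lambda=(M/(pb_T^2))^{p/(2\beta)}$. This $\lambda$ is eventually in the range of Theorem 1. Hence
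$$\sup_{\mathcal P}V\ge(1-o(1))M\lambda^{1/p}-\lambda b_T^2=(2\beta-o(1))\lambda b_T^2,$$
which is the stated lower bound.

Conversely, choose $K$ so that $x=\|K\|_2^2$ and $y=Q_\beta(K)+\eta$ satisfy $x+y\le\kappa_\beta+2\eta$. Choose $m$ with $yL^2(m/T)^{2\beta}\sim b_T^2$, so that $\Delta^2=o(1/m)$. Proposition 3 gives $B\le b_T$ eventually, and
$$V\le(x+o(1))\frac{\sigma^2}m\sim x\,y^{1/(2\beta)}\frac{\sigma^2}{T}\Big(\frac L{b_T}\Big)^{1/\beta}.$$
The weighted arithmetic–geometric mean inequality gives $xy^{1/(2\beta)}\le2\beta((x+y)/p)^{p/(2\beta)}$. Let $\eta\to0$. ∎

**Remark 2 (The uniform Hölder class).** On the smaller class (2), the minimax value of $R_\lambda$ has the same order. To see this, use the prior $\theta_t=\Delta\sum_iu_i\psi(t/m-i)$, where $\psi(x)=\min(x,1-x)_+$ and the $u_i$ are independent with density $\cos^2(\pi u/2)$ on $[-1,1]$. Then (2) always holds. For $t$ in the $i$th bump, integration by parts in $u_i$ and (7) give
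$$\Delta\,\psi(t/m-i)\,\mathbb E\partial_tb_t\le\pi(\mathbb Eb_t^2)^{1/2}+C\Delta\,(m\,\mathbb E\operatorname{Var}_\theta U_t)^{1/2}.$$
Squaring, averaging over $t$ and using Step 3 gives $\sup R_\lambda\ge c/m$. We do not determine the constant for this class.

### 3.6 The constant and the efficiency of the rolling window

For $\beta<1$, let $g_0(\omega)=c_\beta|\omega|^{-p}$ with $c_\beta=\Gamma(2\beta+1)\sin(\pi\beta)$. This is the spectrum of fractional Brownian motion, and $\gamma_{g_0}(u)=|u|^{2\beta}$. It meets every constraint in (3) with equality, yet it is the hardest spectrum only for rough drift.

**Proposition 6 (Value of the constant).** For $0<\beta\le1/2$,
$$\kappa_\beta=J(g_0)=\frac{\{\Gamma(2\beta+1)\sin(\pi\beta)\}^{1/p}}{\sin(\pi/p)} .$$
For $1/2<\beta<1$ we have $\kappa_\beta>J(g_0)$. Finally, $\kappa_1=(12/\pi^2)^{1/3}$. In particular $C_{1/2}=1/4$ and $C_1=4/(3\pi)$.

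*Proof.* The value of $J(g_0)$ follows from $\int_0^\infty\log(1+x^{-p})\,dx=\pi/\sin(\pi/p)$. Put
$$\varphi(\omega)=\frac{g_0}{1+g_0}=\frac1{1+|\omega|^p/c_\beta}=\int_0^\infty e^{-s}e^{-s|\omega|^p/c_\beta}\,ds .$$

If $p\le2$, this mixture of stable characteristic functions is the characteristic function of a variable $Z$, whose law is the Linnik distribution. Thus $(1+g_0)^{-1}=\frac12\mathbb E|e^{iZ\omega}-1|^2$. For admissible $g$, concavity of the logarithm gives
$$J(g)-J(g_0)\le\frac1{2\pi}\int\frac{g-g_0}{1+g_0}=\frac12\mathbb E\big[\gamma_g(Z)-|Z|^{2\beta}\big]\le0 .$$
All terms are finite because $\varphi$ is integrable.

If $2<p<3$, then $1-\varphi(\omega)=o(\omega^2)$ at zero, so $\varphi$ is not a characteristic function. Its inverse Fourier transform $\check\varphi$ is continuous and even, and must be negative somewhere. Take a nonzero, even, smooth $\psi\ge0$ with compact support in $\{\check\varphi<0\}$, a set that excludes $0$. For small $s>0$ the function $g_0+s\hat\psi$ is nonnegative. Its variogram is $|u|^{2\beta}-2s\psi(u)$, so it is admissible. The derivative of $J(g_0+s\hat\psi)$ at $s=0$ is $-\int\psi\check\varphi>0$.

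If $\beta=1$, Fatou's lemma and $|e^{ix}-1|\le|x|$ show that admissibility is equivalent to $(2\pi)^{-1}\int\omega^2g\le1$. The expression $\log(1+g)-\omega^2g/\omega_0^2$ is maximised pointwise by $g=(\omega_0^2/\omega^2-1)_+$. This meets the constraint with equality when $\omega_0^3=3\pi/2$, and then $J(g)=2\omega_0/\pi$. ∎

At $\beta=1/2$ the exponential kernel $K(u)=e^{-u}$ has $\|K\|_2^2=1/2$ and $Q(K,\gamma)=\frac12\int_0^\infty e^{-u}\gamma(u)\,du\le1/2$. Since $\kappa_{1/2}=1$, its normalised truncations approach the optimum.

Now consider the ordinary rolling window, in which $\hat q_t$ is the empirical $\tau$-quantile of the last $\min(n,t-1)$ scores.

**Proposition 7 (The rolling window is not sharp).** For every deterministic sequence of window lengths $n=n_T$,
$$\sup_{\mathcal P}R_1\ge(\kappa^{\rm roll}_\beta-o(1))\,L^{2/p}(\sigma^2/T)^{2\beta/p},\qquad\kappa_\beta^{\rm roll}=\frac{p}{2\beta}\Big(\frac\beta{\beta+1}\Big)^{1/p}.$$
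Moreover $\kappa^{\rm roll}_\beta>\kappa_\beta$ for every $\beta\in(0,1]$. The ratio is $(3\pi/8)^{2/3}\approx1.115$ at $\beta=1$ and $2/\sqrt3\approx1.155$ at $\beta=1/2$.

*Proof.* The flat kernel $K_b=b^{-1}\mathbf 1_{[0,b]}$ has $Q(K_b,\gamma)=b^{-2}\int_0^bu\gamma(u)\,du$. Hence
$$\|K_b\|_2^2+Q_\beta(K_b)=\frac1b+\frac{b^{2\beta}}{2\beta+2}, \tag{9}$$
whose minimum over $b$ is $\kappa_\beta^{\rm roll}$.

Take $m$ from (4) with $\lambda=1$, and pass to a subsequence on which $n/m\to b\in[0,\infty]$. If $b=0$, use i.i.d. uniform scores. Then $U_t$ has a beta law with variance at least $c/n$ for $t>n$, so $mR_1\to\infty$.

If $b>0$, let $S_t$ be uniform on $[\theta_t,\theta_t+1]$, with $\theta$ drawn from the prior (8). Step 2 above still applies, and $\max_t|\theta_t|\to0$ in probability. Let $\bar\theta_t$ be the window mean of $\theta$, and let $Z_t$ be the window's empirical distribution function, centred given $\theta$. Lemma 11 in Appendix A gives, uniformly in $t\ge\sqrt{mT}$,
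$$U_t-\tau=\bar\theta_t-\theta_t-Z_t(\tau)+o_P(m^{-1/2}).$$
Apply the central limit theorem conditionally on $\theta$. Then $\sqrt m(U_t-\tau)/\sigma$ is asymptotically centred normal with variance $1/b+(1-\eta)Q(K_b,\gamma_g)$. For $b=\infty$, read $Q$ as $(2\pi)^{-1}\int g$, which is at least $\frac14\sup\gamma_g$. By Fatou's lemma this variance bounds $\liminf m\sigma^{-2}\sup_{\mathcal P}R_1$ from below.

Now let $\eta\to0$ and $\gamma_g\to|u|^{2\beta}$ pointwise. For $\beta<1$ this is done by truncating $g_0$, and for $\beta=1$ by concentrating $\omega^2g$ near zero. The bound tends to (9), which proves the first claim.

We have $\kappa_\beta^{\rm roll}\ge\kappa_\beta$ because equality holds in Lemma 4. Suppose the two are equal. Let $b$ minimise (9) and let $\gamma^*$ attain the maximum in Lemma 4. Then $K_b$ minimises $\|K\|_2^2+Q(K,\gamma^*)$, and $\gamma^*(u)=u^{2\beta}$ on $[0,b]$. The first-order condition says that $\gamma^*(u)-b^{-1}\int_0^b\gamma^*(u-v)\,dv$ is constant on $[0,b]$. Comparing $u=0$ with $u=b$ gives $\gamma^*(b)=0$, a contradiction. ∎

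### 3.7 Weak dependence

For dependent scores, $U_t$ is the probability that the current marginal law assigns to the reported set. Dependence changes its minimax mean squared error only through the effective sample size.

**Theorem 8.** For every integer $r\ge1$,
$$\inf\ \sup_{\mathcal P_r}R_1\sim\kappa_\beta L^{2/p}(r\sigma^2/T)^{2\beta/p}.$$

*Proof.* The upper bound follows from Proposition 3(a) and Lemma 4, using (4) with $\lambda=1$ and $r\sigma^2$ in place of $\sigma^2$.

For the lower bound, let $T'=\lceil T/r\rceil$ and $L'<L$. Let $X_1,\dots,X_{T'}$ be independent, with continuous marginals satisfying Assumption 1 with $(T',L')$. Set $S_t=X_{\lceil t/r\rceil}$. The mixing coefficients vanish for $k\ge r$, and the variance bound follows from the Cauchy–Schwarz inequality within blocks. A lag $k$ for $S$ corresponds, in each residue class modulo $r$, to a fixed lag of at most $(k+r-1)/r$ for $X$. So the law of $S$ lies in $\mathcal P_r$ for large $T$.

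Given a rule for $S$, draw $i$ uniformly from $\{1,\dots,r\}$ and use $\hat q_{(j-2)r+i}$ as the threshold for $X_j$, $j\ge2$. This threshold depends only on $X_1,\dots,X_{j-1}$. By the drift bound at lag one, the root mean squared error of the resulting rule is at most
$$(1+o(1))R_1^{1/2}+O(T^{-\beta}+T^{-1/2}).$$
The last term is $o(T^{-\beta/p})$. Apply Theorem 1 to $X$ and let $L'\uparrow L$. ∎

### 3.8 Oracle inequality for adaptive calibration

**Theorem 9 (Sharp adaptation).** Let the scores be independent with continuous marginals. For every candidate $i$, with error function $e_{t,i}$ as in (1), Algorithm 2 satisfies
$$R_1\le\langle\mathbb Ee_{t,i}(\hat q_t)^2\rangle+4T^{-1}\log T. \tag{10}$$
Consequently, for every $\beta\in(0,1]$ and $L>0$, this one rule has
$$\sup_{\mathcal P}R_1\sim\kappa_\beta L^{2/p}(\sigma^2/T)^{2\beta/p}.$$

*Proof.* We use the standard exponential-weights argument (Cesa-Bianchi and Lugosi, 2006, Section 3.3). The function $z\mapsto e^{-(I_t-z)^2/2}$ is concave on $[0,1]$, so
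$$\sum_i\pi_{t,i}e^{-(I_t-z_{t,i})^2/2}\le e^{-(I_t-\tau)^2/2}.$$
Multiply over $t$. There are at most $T^2$ candidates, so
$$\sum_t(I_t-\tau)^2\le\sum_t(I_t-z_{t,i})^2+4\log T .$$
Given the past and the randomisation, $z_{t,i}$ is known and $I_t$ has mean $U_t$. On taking expectations, the conditional variances of $I_t$ cancel and $I_t$ is replaced by $U_t$ on both sides. Since $|U_t-z_{t,i}|\le e_{t,i}(\hat q_t)$, we obtain (10).

The map $K\mapsto\|K\|_2^2+Q_\beta(K)$ is $L^2$-continuous on kernels with a common compact support. So some rational step kernel is within $\eta$ of its infimum $\kappa_\beta$. With $m$ from (4) at $\lambda=1$, this kernel is a candidate for large $T$. The first assertion of Proposition 3(a), with (10), shows that $R_1$ is polynomially small. The second assertion then applies to $x_t=\hat q_t$. Since $T^{-1}\log T=o(1/m)$, we get $R_1\le(\kappa_\beta+\eta+o(1))\sigma^2/m$. Let $\eta\to0$. Theorem 1 gives the matching lower bound. ∎

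For absolute-error scores, the interval of half-width $q\ge0$ has Winkler (1972) score $W_t(q)=2q+(2/\alpha)(S_t-q)_+$.

**Corollary 10 (Sharp Winkler regret).** Fix $M,\underline f>0$ with $M\underline f<1$. Let $\mathcal P'\subset\mathcal P$ consist of the laws whose marginals are supported on $[0,M]$ and have densities at least $\underline f$ there. Then
$$\inf\ \sup_{\mathcal P'}\big\langle\mathbb EW_t(\hat q_t)-\mathbb EW_t(q_t)\big\rangle\sim\frac{\kappa_\beta}{\alpha\underline f}\,L^{2/p}(\sigma^2/T)^{2\beta/p}.$$
Algorithm 2, with thresholds truncated to $[0,M]$, attains this value.

*Proof.* For $q\in[0,M]$,
$$\mathbb EW_t(q)-\mathbb EW_t(q_t)=\frac2\alpha\int_{q_t}^q(F_t(x)-\tau)\,dx\le\frac{(F_t(q)-\tau)^2}{\alpha\underline f},$$
with equality if the density is $\underline f$ between $q_t$ and $q$. Theorem 9 gives the upper bound.

For the lower bound, transform the scores in (6) by an increasing piecewise linear map onto $[0,M]$. Give this map slope $1/\underline f$ on $[\tau-2\eta,\tau+2\eta]$ and a common slope elsewhere. For small $\eta$ all the densities are at least $\underline f$. They equal $\underline f$ on the image of the central interval, which contains every $q_t$. Projecting $\hat q_t$ onto that image does not increase the regret, and afterwards the regret equals $R_1/(\alpha\underline f)$. The lower bound of Section 3.5 used only the family (6), so it applies. ∎

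## 4 Conclusion

For independent scores under mean-square Hölder drift, marginal accuracy and stable conditional coverage are tied by a product law. One constant, $\kappa_\beta$, governs this law and the minimax mean squared coverage error. Under the additional conditions stated above, it also governs the Winkler regret and the weakly dependent case. No deterministic rolling window attains it. For the mean squared error with independent scores, a filtered window attains it without knowledge of the drift.

Three questions remain open: a closed form for $\kappa_\beta$ when $1/2<\beta<1$, the sharp constant on the uniform class (2), and the full frontier together with sharp adaptation for dependent scores.

## Appendix A. Proof of Proposition 3

### A.1 An oscillation bound

**Lemma 11.** Take $n$ consecutive scores with continuous marginals that satisfy the mixing bound of Assumption 2. Let $\bar F$ be the average of their distribution functions, let $|c_i|\le1$, and put
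$$Z(x)=\sum_ic_i\big(\mathbf 1\{S_i\le x\}-F_i(x)\big),\qquad \Omega(\delta)=\sup_{|\bar F(x)-\bar F(y)|\le\delta}\max_\pm|Z(x\pm)-Z(y)| .$$
For every random variable $H\in[0,1]$,
$$\mathbb E\,\Omega(H)^2\le Cn\,(\mathbb EH+1/n)^{1/8}.$$

*Proof.* Let $\alpha_k$ be the mixing coefficients, with $\alpha_0=1$. If $E_i\in\sigma(S_i)$ are events of probabilities $p_i$, then
$$|\operatorname{Cov}(\mathbf 1_{E_i},\mathbf 1_{E_j})|\le\min(\alpha_{|i-j|},p_i)\le\alpha_{|i-j|}^{1/4}\,p_i^{3/4}, \tag{11}$$
and $\sum_k\alpha_k^{1/4}<\infty$. For centred variables with $|X_i|\le1$, splitting each ordered quadruple at its largest gap gives the standard bound (Rio, 2017, Chapter 2)
$$\mathbb E\Big(\sum_iX_i\Big)^4\le C\Big(\sum_{i,j}|\operatorname{Cov}(X_i,X_j)|\Big)^2+Cn\sum_{k\ge0}(k+1)^2\alpha_k .$$
So the increment of $Z$ over an interval of $\bar F$-mass $2^{-k}$ has fourth moment at most $C(n^22^{-3k/2}+n)$.

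Take nested partitions of the line into $2^k$ intervals of equal $\bar F$-mass. The largest increment at level $k$ has $L^4$ norm at most
$$C\sqrt n\,\{2^{-k/8}+(2^k/n)^{1/4}\}.$$
Stop at the level where $2^k\asymp n^{3/4}$. Within a cell of that level, the oscillation of $Z$ is at most the number of scores in the cell plus its expectation. This is at most $Cn^{1/4}$ plus the corresponding increment with all $c_i=1$. Summing over the levels finer than $\delta$ gives
$$\|\Omega(\delta)\|_4\le C\sqrt n\,(\delta^{1/8}+n^{-1/16}).$$
Finally,
$$\mathbb E\,\Omega(H)^2\le\|\Omega(\delta)\|_4^2+\|\Omega(1)\|_4^2\,(\mathbb EH/\delta)^{1/2}.$$
Take $\delta=(\mathbb EH+1/n)^{1/2}$. ∎

### A.2 Step 1: Decomposition

Under the hypotheses, $\Delta^2=O(1/m)$. The quantities $1/\ell$, $m/N$ and $N/T$ are polynomially small. The weights satisfy $|w_j|\le C/m$ and $\sum_jw_j^2\le\|K\|_2^2/m$, and they vanish for $j>Cm$.

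For $t>2N$ define
$$\begin{aligned}
\beta_t(x)&=F_t(x)-\textstyle\sum_jw_jF_{t-\ell-j}(x),\\
\zeta_t(x)&=\textstyle\sum_jw_j\big(\mathbf 1\{S_{t-\ell-j}\le x\}-F_{t-\ell-j}(x)\big),\\
\zeta_t^\circ&=\textstyle\sum_jw_j\big(\mathbf 1\{S_{t-\ell-j}\le q_{t-\ell-j}\}-\tau\big).
\end{aligned}$$
For $t\le2N$ we have $a_t=-\infty$, and we set all three to zero. In both cases $F_t(a_t)-\hat p_t=\beta_t(a_t)-\zeta_t(a_t)$. For the short window put
$$\nu_t(x)=\frac1{\ell_t+1}\sum_{j=1}^{\ell_t}\big(\mathbf 1\{S_{t-j}\le x\}-F_{t-j}(x)\big),\qquad D_t=\frac1{\ell_t+1}\sum_{j=1}^{\ell_t}d(t,t-j).$$
The definition of $\hat G_t$ gives
$$e_t(x)\le|\beta_t(a_t)-\zeta_t(a_t)|+\max_\pm|\nu_t(x\pm)-\nu_t(a_t)|+2D_t+\frac2{\ell_t+1}. \tag{12}$$
By Jensen's inequality and the drift bound,
$$\langle D_t^2\rangle\le\sum_{j\le\ell}j^{-1}\langle d(t,t-j)^2\rangle\le C(\ell/T)^{2\beta}=o(\Delta^2). \tag{13}$$
Likewise $\langle\sup_x\beta_t(x)^2\rangle=O(\Delta^2)$. Lemma 11 with $H=1$ gives $\mathbb E\sup_x\zeta_t(x)^2\le C/m$ and $\mathbb E\sup_x\nu_t(x)^2\le C/(\ell_t+1)$. Hence $\langle\mathbb E\sup_xe_t(x)^2\rangle$ is polynomially small.

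### A.3 Step 2: The stochastic terms

Suppose $3N\le t\le T-N$. Then $a_t$ is the empirical quantile of a window of length $N$ lying among the last $3N$ scores. So $|F_t(a_t)-\tau|$ is at most the uniform distance between $F_t$ and that window's empirical distribution function. Lemma 11 and the drift bound give
$$\langle\mathbb E|F_t(a_t)-\tau|\rangle\le C\{N^{-1/2}+(N/T)^\beta+N/T\}, \tag{14}$$
which is polynomially small.

For $t>\ell$, apply Lemma 11 to the short window with
$$H=|\bar F(x_t)-\bar F(a_t)|\le|F_t(x_t)-\tau|+|F_t(a_t)-\tau|+4D_t .$$
For $t\le\ell$, use $H=1$. By (13), (14) and Jensen's inequality over $t$,
$$\big\langle\mathbb E\max_\pm|\nu_t(x_t\pm)-\nu_t(a_t)|^2\big\rangle\le C\ell^{-1}T^{-c}+CT^{-1}\log T=o(1/m).$$
The same argument on the filter window gives $\langle\mathbb E(\zeta_t(a_t)-\zeta_t(q_t))^2\rangle=o(1/m)$.

The event that $S_s$ lies between $q_s$ and $q_t$ has probability at most $d(s,t)$. So (11) gives
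$$\mathbb E(\zeta_t(q_t)-\zeta_t^\circ)^2\le Cm^{-2}\sum_{k\le Cm}d(t,t-k)^{3/4},$$
whose time average is $o(1/m)$. Also $\langle(\ell_t+1)^{-2}\rangle=o(1/m)$. Thus (12) reduces to
$$\langle\mathbb Ee_t(x_t)^2\rangle^{1/2}\le\langle\mathbb E(\beta_t(a_t)-\zeta^\circ_t)^2\rangle^{1/2}+o(m^{-1/2}).$$

Assumption 2 gives $\mathbb E(\zeta_t^\circ)^2\le r\sigma^2\|K\|_2^2/m$. The variables $\beta_t(a_t)$ and $\zeta_t^\circ$ are bounded, and they depend on scores at least $N/2$ apart. Since $\zeta_t^\circ$ is centred, the cross term is $O(N^{-5})$. Part (a) therefore follows from
$$\langle\mathbb E\beta_t(a_t)^2\rangle\le\Delta^2(Q_\beta(K)+o(1)), \tag{15}$$
which we prove next.

### A.4 Step 3: The drift term

For every integer $t$, let $\mu_t$ be the law of $A_{t-\Lambda}$, with $\Lambda$ independent and uniform on $\{N+1,\dots,2N\}$. The total variation distance between $\mu_t$ and $\mu_{t+i}$ is at most $|i|/N$. Unless $2N<t\le T$, the law $\mu_t$ is concentrated at $-\infty$, where all the $F_s$ vanish. For $0\le i,j\le N$ define
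$$\Gamma(i,j)=\frac1{T\Delta^2}\sum_{t=2N+1}^T\int(F_{t-i}-F_{t-j})^2\,d\mu_t .$$
The drift bound gives $\Gamma(i,j)\le((|i-j|+r)/m)^{2\beta}$, and $\sqrt\Gamma$ satisfies the triangle inequality. Shifting the summation index and using the total variation bound gives
$$\Gamma(i,j)=\Gamma(0,|i-j|)+O(m/N), \tag{16}$$
uniformly while $i/m$ and $j/m$ stay bounded.

Take any sequence of laws in $\mathcal P_r$. The functions $u\mapsto\Gamma(0,\lfloor m|u|\rfloor)$ are locally bounded and asymptotically equicontinuous. Along a subsequence they converge locally uniformly to a continuous even function $\gamma$ with $0\le\gamma(u)\le|u|^{2\beta}$.

If $\sum_jc_j=0$, then $(\sum_jc_jy_j)^2=-\frac12\sum_{i,j}c_ic_j(y_i-y_j)^2$. Hence
$$\frac1{T\Delta^2}\sum_t\int\Big(\sum_jc_jF_{t-j}\Big)^2d\mu_t=-\frac12\sum_{i,j}c_ic_j\Gamma(i,j).$$
The left side is nonnegative. By (16), $\gamma$ is therefore conditionally negative definite, so $\gamma\in\mathcal V_\beta$.

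Now take $c_0=1$, $c_{\ell+j}=-w_j$, and all other coefficients zero. The left side becomes $\Delta^{-2}\langle\mathbb E\beta_t(a_t)^2\rangle$. Since $\ell/m\to0$, the right side tends to $Q(K,\gamma)\le Q_\beta(K)$. The sequence of laws was arbitrary, so (15) holds uniformly. This proves (a).

### A.5 Step 4: Marginal coverage

Let the scores be independent. We adapt the swapping argument of Barber et al. (2023) to the Kolmogorov distance. Put $n=\ell_t+1$ and $X_j=S_{t-j}$ for $0\le j<n$. These variables are independent of $(a_t,\hat p_t,\xi_t)$. Define
$$W=\tau-\hat p_t+\frac1n\sum_{j=0}^{n-1}\mathbf 1\{X_j\le a_t\},\qquad E_j=\big\{\#\{i:X_i<X_j\}+\xi_t\le nW\big\}.$$
Up to a null set, $E_0$ is the coverage event. The ranks are almost surely a permutation of $0,\dots,n-1$. Hence $n^{-1}\sum_j\mathbb P(E_j)=\mathbb E[W]_0^1$, where $[\,\cdot\,]_0^1$ denotes truncation to $[0,1]$.

Condition on everything except $X_0$ and $X_j$. Since $W$ is symmetric in these two variables, the indicators of $E_0$ and $E_j$ are $\chi(X_0,X_j)$ and $\chi(X_j,X_0)$ for one function $\chi$. This function is monotone in its first argument and has at most two jumps in its second. Exchanging the two marginal laws one at a time gives $|\mathbb P(E_0)-\mathbb P(E_j)|\le3d(t,t-j)$. Therefore
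$$\big|\mathbb EU_t-\mathbb E[W]_0^1\big|\le3D_t .$$

If $a_t=-\infty$ then $W=\tau$. Otherwise $\ell_t=\ell$, and conditionally on $a_t$ we can write $W-\tau=y+Z$. Here $y$ is a constant with $|y|\le|\beta_t(a_t)|+D_t$, and $Z$ is a bounded centred sum of independent variables. Hoeffding's inequality gives $\mathbb P(|Z|>x\mid a_t)\le2e^{-c\ell x^2}$. Put $\delta=\min(\alpha,\tau)/2$ and consider two cases.

- If $|y|\le\delta$, truncation acts only when $|Z|>\delta$. So the conditional mean of $[W]_0^1-\tau$ is at most $|y|+Ce^{-c\ell}$ in absolute value.
- If $|y|>\delta$, that absolute value is at most $|y|+\mathbb E(|Z|\mid a_t)\le|y|(1+C\ell^{-1/2})$.

Combining these bounds,
$$|\mathbb EU_t-\tau|\le(1+C\ell^{-1/2})\,\mathbb E|\beta_t(a_t)|+CD_t+Ce^{-c\ell}.$$
Since $\ell$ grows polynomially, $e^{-c\ell}=o(\Delta)$. Part (b) now follows from (13) and (15). ∎
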